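# Perfectly Democratic Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studer, Goldstein, Yin, and Baraniuk bounded the largest magnitude of minimum $\ell_\infty$-norm representations in frames that satisfy the uncertainty principle (UP) of Lyubarskii and Vershynin. We strengthen their theorem in two ways. First, we determine the best bound that the UP implies, under the weakest possible condition on its parameters. Second, we show that all magnitudes can be made *exactly equal*. If the leverage scores of a complex frame are at most $\mu<1/C$, where $C$ is an absolute constant, then every signal has a constant-modulus representation whose amplitude is at most $(1-C\mu)^{-1}$ times the minimum $\ell_\infty$-norm. This result is deterministic, independent of the dimensions, and optimal up to the value of $C$. It gives a peak-to-average power ratio of exactly one for every sufficiently redundant partial Fourier matrix.

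## 1. Introduction

Let $D\in\mathbb C^{M\times N}$ be a frame, $y\in\mathbb C^M$ a signal, and $0\le\varepsilon\le\|y\|_2$ a tolerance. The representations of $y$ with the smallest peak are the solutions $\dot x$ of

$$
(\mathrm P_\infty^\varepsilon)\qquad \underset{x\in\mathbb C^N}{\text{minimize}}\ \|x\|_\infty\quad\text{subject to}\quad\|y-Dx\|_2\le\varepsilon .
$$

Suppose that $D$ has frame bounds $A,B$ and satisfies the UP with parameters $\eta,\delta$. The main theorem of Studer, Goldstein, Yin, and Baraniuk [1] states that

$$
\|\dot x\|_\infty\le\frac{\eta}{(A-\eta\sqrt B)\sqrt\delta}\cdot\frac{\|y\|_2-\varepsilon}{\sqrt N}\qquad\text{if }A>\eta\sqrt B. \tag{1}
$$

Such representations are called democratic because their entries should be equally important. However, (1) bounds the magnitudes only from above, and some entries of $\dot x$ may vanish. We find the sharp form of (1), and we show that equality of all $N$ magnitudes costs almost nothing more.

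### 1.1 Application Examples

*Peak-to-average power ratio (PAPR) reduction.* In tone reservation, $D$ consists of the rows of the discrete Fourier transform (DFT) matrix that carry data. A constant-modulus representation is a block of time samples with the prescribed data and the least possible PAPR.

*Constant-envelope precoding.* If $D$ is the channel from $N$ antennas to $M$ users, a constant-modulus solution of $Dx=y$ delivers the symbols $y$ without interference, by adjusting phases alone [6].

### 1.2 Relevant Prior Art

For Parseval frames, Lyubarskii and Vershynin [2] obtained the constant $1/((1-\eta)\sqrt\delta)$, which (1) improves by the factor $\eta$. Results on spread subspaces give the constants $1/((1-\eta^2)\sqrt\delta)$ [3, Lem. 2.11] and $1/(\delta\sqrt{1-\eta^2})$ [4, Prop. 3.11]. Our proof of the sharp bound refines the argument of Guruswami, Lee, and Razborov [3].

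Less is known about equal magnitudes. By [1], some solution $\dot x$ has at least $N-M+1$ entries of maximal magnitude. For $M=1$, the signals with a constant-modulus representation of given amplitude form an annulus [5]. For fixed $M$ and growing $N$, Mohammed and Larsson [6] obtained approximate representations. Idel and Wolf [7] showed that the kernel of $[\,I\ \ U\,]$ contains a unimodular vector whenever $U$ is unitary.

The closest result under a leverage condition is due to Saunderson, Chandrasekaran, Parrilo, and Willsky [8]. For real frames with leverage below $1/2$, they solve the semidefinite relaxation of the case $y=0$, in which phases are replaced by unit vectors of unrestricted dimension. We know of no earlier theorem that gives exact phases for general frames.

Our proof uses two tools from discrepancy theory. The first is the form of the Marcus–Spielman–Srivastava theorem [9] due to Kyng, Luh, and Song [10]. The second is the splitting argument behind the solution of the Komlós problem by Guo, Fang, and Lu [11], as simplified by Karingula and Lovett [12]. We reproduce that argument in full. The rounding lemma that we derive from it is related to work on vector balancing in zonotopes [13, 14].

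### 1.3 Contributions

Theorem 1 replaces (1) by the optimal bound and relaxes its hypothesis to $\eta^2<A$. Our principal result, Theorem 2, converts any representation in a frame of small leverage into one of constant modulus. Together they give, for $C\eta^2<A$, a representation with

$$
|x_1|=\dots=|x_N|=\frac{\eta}{(A-C\eta^2)\sqrt\delta}\cdot\frac{\|y\|_2-\varepsilon}{\sqrt N}. \tag{2}
$$

When $C\eta<\sqrt B$, this common magnitude is smaller than the upper bound in (1). Throughout, $C=10^6$; we have not optimized this value.

### 1.4 Notation

The columns of $D$ are $d_1,\dots,d_N$. We write $\mathrm i$ for the imaginary unit, $\circ$ for the entrywise product, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. A vector is *unimodular* if all its entries have magnitude one. For real-linear arguments we identify $\mathbb C^M$ with $\mathbb R^{2M}$.

### 1.5 Organization of the Paper

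Sections 2 and 3 contain the definitions. Section 4 states the results, and Section 5 applies them to specific frames. Section 6 lists open questions. The longer proofs are in the appendices.

## 2. Frames and the Uncertainty Principle

**Definition 1 (Frame).** A matrix $D$ is a *frame* with bounds $0<A\le B$ if $AI\preceq DD^H\preceq BI$. It is *tight* if $A=B$ and *Parseval* if $A=B=1$.

**Definition 2 (Uncertainty principle [2]).** A frame satisfies the *UP* with parameters $\eta>0$ and $\delta\in(0,1)$ if $\|Dx\|_2\le\eta\|x\|_2$ whenever $x$ has at most $\delta N$ nonzero entries.

As in the proof of (1) in [1], we take $\delta N$ to be a positive integer. For other values $\delta\ge1/N$, replace $\delta$ by $\lfloor\delta N\rfloor/N$. By taking adjoints, the UP is equivalent to

$$
\|(D^Hz)_\Omega\|_2\le\eta\|z\|_2\qquad\text{for all }z\in\mathbb C^M\text{ and }|\Omega|\le\delta N. \tag{3}
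$$

**Definition 3 (Leverage).** The *leverage* of a frame is
$$\mu=\max_k\, d_k^H(DD^H)^{-1}d_k .$$

The UP gives $\|d_k\|_2\le\eta$, and hence $\mu\le\eta^2/A$. A tight frame with columns of equal norm has $\mu=M/N$.

## 3. Perfectly Democratic Representations

**Definition 4 (Upper democracy constant [1]).** We denote by $K_{\rm u}$ the least number such that $\|\dot x\|_\infty\le K_{\rm u}(\|y\|_2-\varepsilon)/\sqrt N$ for all $y$ and all $0\le\varepsilon\le\|y\|_2$.

Lagrange duality [1, Sec. 4.2] gives
$$\|\dot x\|_\infty=\max\{\Re(y^Hz)-\varepsilon\|z\|_2:\ \|D^Hz\|_1\le1\}.$$
The Cauchy–Schwarz inequality, with equality when $y$ is a positive multiple of $z$, then yields

$$
K_{\rm u}=\max_{\|z\|_2=1}\frac{\sqrt N}{\|D^Hz\|_1}. \tag{4}
$$

**Definition 5 (Perfect democracy).** A vector $x\in\mathbb C^N$ is *perfectly democratic with amplitude $a$* if $|x_k|=a$ for every $k$.

## 4. Main Results

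### 4.1 Sharp Bound on the Upper Democracy Constant

We begin with the optimal form of (1) (see Appendix A for the proof).

**Theorem 1 (Sharp upper democracy bound).** *Let $D$ have lower frame bound $A$ and satisfy the UP with parameters $\eta,\delta$, where $\eta^2<A$. Then $\delta A\le\eta^2$ and*

$$
K_{\rm u}\le\kappa:=
\begin{cases}
\dfrac{\eta}{A\sqrt\delta}, & \eta^2\le A/2,\\[3mm]
\dfrac1{2\sqrt{\delta(A-\eta^2)}}, & \eta^2>A/2,\ \delta\le1/2,\\[3mm]
\sqrt{\dfrac{1-\delta}{A-\eta^2}}, & \eta^2>A/2,\ \delta>1/2.
\end{cases}
$$

*For rational $\delta$ and $\delta A\le\eta^2<A$, the supremum of $K_{\rm u}$ over all such frames, of all sizes, equals $\kappa$. For $\eta^2\ge A$ the supremum is infinite.*

The hypothesis of (1) implies $\eta^2<A$. Whenever it holds, the proof shows that

$$
\kappa<\frac{\eta}{(A-\eta^2)\sqrt\delta}<\frac{\eta}{(A-\eta\sqrt B)\sqrt\delta}.
$$

In particular, the upper frame bound plays no role.

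### 4.2 Existence of Perfectly Democratic Representations

The next theorem does not require the UP (see Appendices B and C for the proof).

**Theorem 2 (Perfect democracy).** *Let $D\in\mathbb C^{M\times N}$ be a frame with leverage $\mu<1/C$. For every $x^*\in\mathbb C^N$ and every*

$$
a\ge\frac{\|x^*\|_\infty}{1-C\mu},
$$

*there is a perfectly democratic vector $x$ with amplitude $a$ and $Dx=Dx^*$.*

Geometrically, the image of the torus under $D$ contains the image of the unit polydisc, scaled by $1-C\mu$. Both the hypothesis and the loss are of the right order.

**Proposition 3 (Optimality).**

1. *There are frames of arbitrarily small leverage $\mu$, and vectors $x^*\neq0$, for which every perfectly democratic solution of $Dx=Dx^*$ has amplitude at least $\|x^*\|_\infty/(1-\mu/6)$.*
2. *If $N+1<2M$, then for almost every $y$ the equation $Dx=y$ has no perfectly democratic solution. This happens for frames with leverage arbitrarily close to $1/2$.*

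*Proof.* Let $\zeta=e^{2\pi\mathrm i/3}$. Let $D$ consist of $n$ copies of each coordinate vector of $\mathbb C^3$, followed by the column $(1,\zeta,\zeta^2)^T$. Then $DD^H\succeq nI$, so $\mu\le3/n$.

Take $x^*=(1,\dots,1,0)^T$. A solution with amplitude $a$ satisfies $|n-x_N\zeta^j|\le na$ for $j=0,1,2$. For some $j$ we have $\Re(x_N\zeta^j)\le-a/2$. Thus $n+a/2\le na$, and
$$a\ge(1-1/(2n))^{-1}\ge(1-\mu/6)^{-1}.$$

For the second claim, the perfectly democratic vectors are smoothly parametrized by $N+1$ real numbers. Their image in $\mathbb R^{2M}$ therefore has measure zero. Partial DFT matrices with $N=2M-2$ have leverage tending to $1/2$. ∎

Complex coefficients are essential, since the real perfectly democratic vectors lie on finitely many lines. The frame itself may be real.

### 4.3 The Upper Democracy Bound with Equal Magnitudes

We now combine the two theorems.

**Theorem 4 (Perfect upper democracy bound).** *Let $D$ be as in Theorem 1, and let $\mu<1/C$. For every $y$, every $0\le\varepsilon\le\|y\|_2$, and every $K\ge\kappa/(1-C\mu)$, there is a vector $x$ with*

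$$
\|y-Dx\|_2\le\varepsilon,\qquad |x_1|=\dots=|x_N|=\frac K{\sqrt N}\big(\|y\|_2-\varepsilon\big).
$$

*In particular, (2) is attained by every frame that satisfies the UP with $C\eta^2<A$.*

*Proof.* Apply Theorem 2 to $x^*=\dot x$, and bound $\|\dot x\|_\infty$ by Theorem 1. If $C\eta^2<A$, then $\mu\le\eta^2/A<1/C$ and $\kappa=\eta/(A\sqrt\delta)$. Hence $\kappa/(1-C\mu)\le\eta/((A-C\eta^2)\sqrt\delta)$. ∎

Theorem 4 allows $\delta$ to be arbitrarily small. If the UP holds up to sparsity $2M$, then the constant $C$ in (2) can be replaced by $2$, and local minimization suffices (see Appendix D for the proof).

**Proposition 5 (No spurious local minima).** *Let $D$ satisfy the UP with $\delta N\ge2M$ and $2\eta^2<A$. Let $a>0$ and $\|x^*\|_\infty\le(1-2\eta^2/A)\,a$. Then every local minimizer of $\|Dx-Dx^*\|_2$ among the perfectly democratic vectors with amplitude $a$ satisfies $Dx=Dx^*$.*

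### 4.4 PAPR Properties

The PAPR of a nonzero vector is $N\|x\|_\infty^2/\|x\|_2^2$. The power increase of a representation is $\|x\|_2^2/\|\hat x\|_2^2$, where $\hat x$ is the feasible vector of least $\ell_2$-norm. In [1], both quantities are bounded for $\dot x$ by $B$ times the square of the constant in (1). For full-spark frames, the PAPR is also bounded there by $N/(N-M+1)$.

**Corollary 6 (Unit PAPR).** *Under the hypotheses of Theorem 4, with $\varepsilon<\|y\|_2$, there is a feasible representation with PAPR equal to $1$ and power increase at most $B\kappa^2/(1-C\mu)^2$.*

*Proof.* Combine Theorem 4 with $\sqrt B\,\|\hat x\|_2\ge\|D\hat x\|_2\ge\|y\|_2-\varepsilon$. ∎

## 5. Frames that Enable Perfectly Democratic Representations

Theorem 2 applies to every equal-norm tight frame with redundancy $\lambda=N/M>C$. For Fourier frames it reads as follows.

**Corollary 7 (Arbitrary tone sets).** *Let $\Omega$ be any nonempty set of fewer than $N/C$ frequencies. If $\|x^*\|_\infty\le1-C|\Omega|/N$, then some unimodular vector has the same DFT as $x^*$ on $\Omega$.*

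The set $\Omega$ need not be random; it may, for example, be a contiguous band.

Next, let $\sqrt N D$ have i.i.d. centered sub-Gaussian entries of variance one. By [2, Thm. 4.6 and Cor. 4.9], for large $\lambda$ such a matrix is, with high probability, nearly Parseval and satisfies the UP with $\eta^2=O(\log\lambda/\lambda)$ and $\delta$ of order $1/\lambda$. Thus (2) holds for all signals simultaneously, once $\lambda$ exceeds a constant that depends only on the sub-Gaussian parameter.

## 6. Conclusions

We have found the optimal upper democracy bound under the UP. We have also shown that complex frames of small leverage admit exactly equal magnitudes at a relative cost of $O(\mu)$.

Two limitations remain. Our constant $C$ is far too large for practical use, and we do not know whether constant-modulus representations exist for all $\mu<1/2$. Moreover, our proof of Theorem 2 does not give an efficient algorithm.

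## Appendix A. Proof of Theorem 1

### A.1 Upper Bound

Put $k=\delta N$ and $g=A-\eta^2>0$. Let $\|z\|_2=1$, order the entries of $v=D^Hz$ by decreasing magnitude, and set $t=|v_k|$. By (3) and the lower frame bound,

$$
kt^2\le\eta^2,\qquad g\le\sum_{j>k}|v_j|^2\le(N-k)t^2 .
$$

Therefore $s=kt^2$ lies in the interval $J=[\delta g/(1-\delta),\,\eta^2]$. This interval is nonempty exactly when $\delta A\le\eta^2$. Since $|v_j|\ge t$ for $j\le k$ and $|v_j|\ge|v_j|^2/t$ for $j>k$,

$$
\|v\|_1\ge kt+\frac gt=\sqrt k\,\frac{s+g}{\sqrt s}.
$$

The right-hand side decreases for $s<g$ and increases for $s>g$. Let $s_*$ be the point of $J$ nearest to $g$. By (4),

$$
K_{\rm u}\le\frac{\sqrt{s_*}}{(s_*+g)\sqrt\delta}.
$$

In the three cases of the theorem, $s_*$ equals $\eta^2$, $g$, and $\delta g/(1-\delta)$, respectively. Substitution gives $\kappa$. Since $0<s_*\le\eta^2$, we also have $\kappa<\eta/(g\sqrt\delta)$.

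### A.2 Sharpness

Let $N\to\infty$ with $k=\delta N$ an integer. Set $n=\lceil kg/s_*\rceil\le N-k$ and $t=\sqrt{g/n}$. Then $kt^2\le s_*\le\eta^2$ and $kt^2\to s_*$.

Let $D$ be a single row with one entry $\sqrt{\eta^2-(k-1)t^2}\ge t$, with $k-1+n$ further entries equal to $t$, and with zeros elsewhere. Its squared norm is $A$, and its $k$ largest entries have squared norm $\eta^2$. So $D$ is a tight frame that satisfies the UP. Its $\ell_1$-norm is $kt+g/t+O(1)$, and (4) gives $K_{\rm u}\to\kappa$.

If $\eta^2\ge A$, the row $(\sqrt A,0,\dots,0)$ satisfies the UP and has $K_{\rm u}=\sqrt{N/A}$. ∎

## Appendix B. A Rounding Lemma

In this appendix, $F\in\mathbb R^{m\times n}$ satisfies $FF^T=I$, and its columns satisfy $\|f_k\|_2^2\le\mu$ for some $\mu>0$. We write $Z=F[-1,1]^n$, which is a symmetric convex body.

**Lemma 8 (Rounding).** *Let $h_1,\dots,h_r\in\mathbb R^m$ satisfy $\|h_j\|_2\le\sqrt\mu$, and let $t\in[-1,1]^r$. There are signs $\sigma_j\in\{-1,1\}$ such that*
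$$\sum_j(\sigma_j-t_j)h_j\in80\mu Z .$$

The proof applies the splitting argument to a density on a multiple of $Z$ that changes little under translation.

### B.1 The Splitting Argument

The following lemma and its proof are those of [11, 12], written here for densities. Equip $\mathbb R^m\times\{0,1\}^d\subset\mathbb R^{m+d}$ with the product of Lebesgue and counting measure. A vector $v\in\mathbb R^m$ is identified with $(v,0)$.

**Lemma 9 (Splitting).** *Let $p$ be a probability density on $\mathbb R^m\times\{0,1\}^d$ with bounded support and mean $\bar p$. Suppose that $v_1,\dots,v_r\in\mathbb R^m$ satisfy $\|p(\cdot+6v_j)-p\|_{L^1}\le2/3$. Then there are signs such that*
$$\bar p+\sum_j\sigma_jv_j\in\operatorname{conv}\{p>0\}.$$

*Proof.* We use induction on $r$, for all $d$ at once. The case $r=0$ holds because, in finite dimensions, a convex set that carries a probability measure contains its mean.

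For $r\ge1$, put $v=3v_r$ and define a probability density with one more binary coordinate:

$$
q(z,0)=\tfrac12\max\{p(z+v),p(z-v)\},\qquad q(z,1)=\tfrac12\min\{p(z+v),p(z-v)\}.
$$

Its mean is $(\bar p,\beta)$, where
$$\beta=\tfrac12-\tfrac14\|p(\cdot+2v)-p\|_{L^1}\ge\tfrac13 .$$
Sorting two pairs of numbers does not increase their $\ell_1$-distance. Hence $q$ satisfies the hypothesis for $v_1,\dots,v_{r-1}$. By induction there are signs such that, with $b=\bar p+\sum_{j<r}\sigma_jv_j$, the point $(b,\beta)$ is a finite convex combination of points of $\{q>0\}$.

In this combination, the points $(z,1)$ have total weight $\beta$, and for each of them both points $z\pm v$ lie in $\{p>0\}$. For each point $(z,0)$, at least one of $z\pm v$ lies in $\{p>0\}$; fix such a choice. It follows that $b+tv\in\operatorname{conv}\{p>0\}$ for all $t$ in a closed subinterval of $[-1,1]$ of length $2\beta\ge2/3$. Such an interval contains $1/3$ or $-1/3$, and this determines $\sigma_r$. ∎

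### B.2 A Density Adapted to the Frame

For $F=I$ and $\mu=1$, the construction below reduces in the limit to a product of squared cosines on a cube, the type of density used for the Komlós problem. For redundant frames it gains a factor $\sqrt\mu$, which is needed for the optimal loss in Theorem 2.

**Lemma 10.** *For every $\theta>0$ there is an even probability density $p$, vanishing outside $2Z$, such that*
$$\|p(\cdot+h)-p\|_{L^1}\le2\sqrt\mu\,\|h\|_2+\theta\qquad\text{for all }h\in\mathbb R^m.$$

*Proof.* For $\alpha>0$, let $\psi(s)=\arctan s+\alpha s$ and
$$W(u)=\sum_k\int_0^{f_k^Tu}\psi(s)\,ds .$$
This function is smooth and even, and $\alpha I\preceq\nabla^2W\preceq(1+\alpha)I$. Its Legendre transform $V$ is therefore smooth, even, and strongly convex, with bounded Hessian. Writing $u=\nabla V(z)$, we have

$$
z=F\psi(F^Tu),\qquad\nabla^2V(z)=(F\Lambda F^T)^{-1},\qquad\Lambda=\operatorname{diag}\big(\psi'(f_k^Tu)\big), \tag{5}
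$$

where $\psi$ acts entrywise.

Since $FF^T=I$, the matrix
$$\begin{pmatrix}F\Lambda F^T&I\\ I&F\Lambda^{-1}F^T\end{pmatrix}$$
is a Gram matrix. Its Schur complement gives $(F\Lambda F^T)^{-1}\preceq F\Lambda^{-1}F^T$. As $1/\psi'(s)\le1+s^2$, we obtain

$$
\nabla^2V(z)\preceq\sum_k\big(1+(f_k^Tu)^2\big)f_kf_k^T. \tag{6}
$$

Let $z$ be random with density $p_\alpha$ proportional to $e^{-2\mu V}$, and put $\Sigma=\mathbb E\,uu^T$. The density has Gaussian decay and $u$ grows at most linearly in $z$. So $\Sigma$ is finite, and integration by parts gives $\mathbb E\nabla^2V=2\mu\Sigma$. Taking expectations in (6) yields

$$
2\mu\Sigma\preceq(1+\mu\|\Sigma\|)I,\qquad\text{and hence}\qquad\|\Sigma\|\le1/\mu .
$$

Consequently,

$$
\|p_\alpha(\cdot+h)-p_\alpha\|_{L^1}\le\int|h^T\nabla p_\alpha|=2\mu\,\mathbb E|h^Tu|\le2\sqrt\mu\,\|h\|_2 .
$$

By (5) and $\|F^Tu\|_\infty\le\|u\|_2$, we have $z\in2Z$ whenever $\alpha\|u\|_2\le2-\pi/2$. Since $\mathbb E\|u\|_2^2\le m/\mu$ for every $\alpha$, the probability of $z\notin2Z$ tends to zero as $\alpha\to0$. Choose $\alpha$ so that this probability is at most $\theta/4$, and let $p$ be $p_\alpha$ conditioned on $2Z$. Then $\|p-p_\alpha\|_{L^1}\le\theta/2$, and the claim follows. ∎

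### B.3 Proof of Lemma 8

Take $\theta=1/15$ in Lemma 10, and put $v_j=h_j/(20\mu)$. Then $\bar p=0$ and
$$\|p(\cdot+6v_j)-p\|_{L^1}\le\tfrac35+\tfrac1{15}=\tfrac23 .$$
By Lemma 9, every subfamily of $h_1,\dots,h_r$ has a signed sum in $40\mu Z$.

We finish with the binary rounding of Lovász, Spencer, and Vesztergombi [15]. Suppose first that all the numbers $a_j=(1+t_j)/2$ are multiples of $2^{-q}$. For $b=q,\dots,1$, consider those $a_j$ that are currently odd multiples of $2^{-b}$. Change them by $\pm2^{-b}$, using the signs found above for this subfamily.

The numbers stay in $[0,1]$ and end at values $a_j'\in\{0,1\}$. Moreover,
$$\sum_j(a_j'-a_j)h_j\in\Big(\sum_{b=1}^q2^{-b}\Big)40\mu Z\subset40\mu Z .$$
The signs $\sigma_j=2a_j'-1$ therefore have the required property. General $t$ follows by approximation, since $Z$ is closed and there are finitely many sign vectors. ∎

## Appendix C. Proof of Theorem 2

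Replacing $D$ by $(DD^H)^{-1/2}D$ preserves the kernel and the leverage. We may thus assume that
$$DD^H=I,\qquad\|d_k\|_2^2\le\mu .$$

For $x\in\mathbb C^N$, consider the real-linear map $T_x:\mathbb R^N\to\mathbb C^M$ given by $T_x\phi=D(\mathrm i\,x\circ\phi)$. It describes the effect of moving each entry of $x$ tangentially. Its adjoint is $T_x^Tz=\Im(\bar x\circ D^Hz)$. Define

$$
s(x)=\min_{\|z\|_2=1}\|\Im(\bar x\circ D^Hz)\|_2 .
$$

Since $D^H$ is an isometry,

$$
s(x)\le\|x\|_\infty,\qquad|s(x)-s(x')|\le\|x-x'\|_\infty. \tag{7}
$$

The proof has two stages. We first find a representation whose magnitudes are nearly equal and for which $s$ is not too small. We then equalize the magnitudes by tangential moves in the kernel of $D$.

### C.1 Nondegenerate Rounding

We use the following published result.

**Theorem 11 (Kyng, Luh, and Song [10]).** *Let $\xi_1,\dots,\xi_N$ be independent real random variables with finite support, and let $g_1,\dots,g_N\in\mathbb C^m$. Some outcome satisfies*

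$$
\Big\|\sum_k(\xi_k-\mathbb E\xi_k)\,g_kg_k^H\Big\|\le4\,\Big\|\sum_k\operatorname{Var}(\xi_k)\,(g_kg_k^H)^2\Big\|^{1/2}.
$$

Each entry of $x^*$ will be rounded to an endpoint of one of two chords of the unit circle: the diameter through that entry, or the chord through it perpendicular to this diameter. Theorem 11 chooses the chords so that $s$ is large for *every* choice of endpoints. Lemma 8 is then free to choose the endpoints.

**Lemma 12.** *Let $160^2\mu\le\gamma\le1$ and $\|x^*\|_\infty^2\le1-\gamma$. There are a unimodular $u$ and a vector $w\in\mathbb C^N$ such that*

$$
D(u-w)=Dx^*,\qquad\|w\|_\infty\le114\mu,\qquad s(u)\ge\sqrt\gamma/4 .
$$

*Proof.* Write $x_k^*=r_k\omega_k$ with $r_k\ge0$ and $|\omega_k|=1$. Put $q_k=\sqrt{1-r_k^2}\ge\sqrt\gamma$. Define real-linear functionals $a_k,b_k$ and a quadratic form $Q$ on $\mathbb C^M$ by

$$
\bar\omega_k\,d_k^Hz=a_k(z)+\mathrm i\,b_k(z),\qquad Q(z)=\sum_k\big(\gamma a_k(z)^2+b_k(z)^2\big).
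$$

Then $Q(z)\ge\gamma\|z\|_2^2$. Both $a_k(z)^2$ and $b_k(z)^2$ are at most $\mu\|z\|_2^2\le(\mu/\gamma)Q(z)$.

*Choice of the chords.* Give the real vector space of pairs $(z,z')$ the Euclidean norm $(Q(z)+Q(z'))^{1/2}$. In an orthonormal basis, let $g_k$ represent the functional $\sqrt\gamma\,a_k(z)+b_k(z')$. Then
$$\|g_k\|_2^2\le2\mu/\gamma,\qquad\sum_kg_kg_k^T\preceq2I .$$

Apply Theorem 11 with Bernoulli variables of mean $1/4$. Its right-hand side is at most
$$4\Big(\frac3{16}\cdot\frac{2\mu}\gamma\cdot2\Big)^{1/2}\le4\sqrt{\mu/\gamma}\le\frac1{40}.$$
Let $\Omega=\{k:\xi_k=1\}$ for the resulting outcome. Testing on the pairs $(z,0)$ and $(0,z)$, and omitting the argument $z$, we get

$$
\Big|\sum_{k\in\Omega}\gamma a_k^2-\frac14\sum_k\gamma a_k^2\Big|\le\frac Q{40},\qquad
\Big|\sum_{k\in\Omega}b_k^2-\frac14\sum_kb_k^2\Big|\le\frac Q{40}. \tag{8}
$$

For any sign vector $\sigma$, define a unimodular vector by

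$$
u_k=\begin{cases}\sigma_k\omega_k,&k\notin\Omega,\\ (r_k+\mathrm i\sigma_kq_k)\,\omega_k,&k\in\Omega.\end{cases}
$$

For $k\notin\Omega$, the square of $\Im(\bar u_kd_k^Hz)$ is $b_k^2$. For $k\in\Omega$, it is
$$(r_kb_k-\sigma_kq_ka_k)^2\ge\tfrac12q_k^2a_k^2-r_k^2b_k^2\ge\tfrac12\gamma a_k^2-b_k^2 .$$
Summing and using (8) gives

$$
\begin{aligned}
\|T_u^Tz\|_2^2&\ge\sum_kb_k^2-2\sum_{k\in\Omega}b_k^2+\frac12\sum_{k\in\Omega}\gamma a_k^2\\
&\ge\frac12\sum_kb_k^2+\frac18\sum_k\gamma a_k^2-\frac Q{16}\ \ge\ \frac Q{16}.
\end{aligned}
$$

Thus $s(u)\ge\sqrt\gamma/4$ for every $\sigma$.

*Choice of the endpoints.* We have $D(u-x^*)=\sum_k(\sigma_k-t_k)h_k$, where

$$
(t_k,h_k)=\begin{cases}(r_k,\ \omega_kd_k),&k\notin\Omega,\\ (0,\ \mathrm i\,q_k\omega_kd_k),&k\in\Omega.\end{cases}
$$

In both cases $\|h_k\|_2\le\sqrt\mu$. Let $F$ be the real $2M\times2N$ matrix of $D$, whose columns are the vectors $d_k$ and $\mathrm id_k$. It satisfies the assumptions of Appendix B. By Lemma 8, there are signs for which $D(u-x^*)=Dw$, with $|\Re w_k|\le80\mu$ and $|\Im w_k|\le80\mu$ for all $k$. Finally, $80\sqrt2<114$. ∎

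### C.2 Exact Equalization

**Lemma 13.** *Let $\tau\ge2000\mu$. Suppose that $x\in\mathbb C^N$ satisfies*

$$
s(x)\ge4\sqrt\tau,\qquad\big|1-|x_k|^2-\tau\big|\le\tau/2\quad\text{for all }k.
$$

*Then there is a unimodular $x'$ with $Dx'=Dx$.*

*Proof.* By (7), $\tau\le1/16$. Put $\tau_n=4^{-n}\tau$ and $x^{(0)}=x$. We construct vectors $x^{(n)}$ such that

$$
Dx^{(n)}=Dx,\qquad\big|1-|x_k^{(n)}|^2-\tau_n\big|\le\tau_n/2\quad\text{for all }k, \tag{9}
$$

and

$$
\|x^{(n+1)}-x^{(n)}\|_\infty\le\sqrt{3\tau_n/2}. \tag{10}
$$

Suppose that $x^{(0)},\dots,x^{(n)}$ have been constructed. The entries of $x^{(n)}$ are nonzero, so we may set $u_k=x_k^{(n)}/|x_k^{(n)}|$. By (9) and (10),

$$
\|u-x\|_\infty\le\tfrac32\tau+2\sqrt{3\tau/2}\le3\sqrt\tau .
$$

Hence $s(u)\ge\sqrt\tau$ by (7). The real matrix $F=(T_uT_u^T)^{-1/2}T_u$ is therefore well defined. It satisfies $FF^T=I$, and its columns satisfy $\|f_k\|_2^2\le\mu/\tau\le1/2000$.

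Define $c_k>0$ by
$$c_k^2=1-|x_k^{(n)}|^2-\tau_{n+1}\in[\tau_n/4,\ 5\tau_n/4].$$
Apply Lemma 8 to $F$, with $1/2000$ in place of $\mu$, with $t=0$, and with $h_k=c_kf_k/\|c\|_\infty$. We obtain signs $\sigma$ and a real vector $w$ such that
$$F(\sigma\circ c)=Fw,\qquad\|w\|_\infty\le\|c\|_\infty/25 .$$
The real vector $\phi=\sigma\circ c-w$ then satisfies $T_u\phi=0$ and

$$
|\phi_k^2-c_k^2|\le\Big(\frac2{25}+\frac1{625}\Big)\frac{5\tau_n}4\le\frac{\tau_n}8=\frac{\tau_{n+1}}2 .
$$

Set $x^{(n+1)}=x^{(n)}+\mathrm i\,u\circ\phi$. Then $Dx^{(n+1)}=Dx^{(n)}$. Each entry moves perpendicularly to itself, so $|x_k^{(n+1)}|^2=|x_k^{(n)}|^2+\phi_k^2$. Consequently,
$$1-|x_k^{(n+1)}|^2-\tau_{n+1}=c_k^2-\phi_k^2,$$
which proves (9) for $n+1$. Also $\phi_k^2\le5\tau_n/4+\tau_n/8\le3\tau_n/2$, which proves (10).

By (10), the sequence converges. By (9), its limit $x'$ is unimodular and satisfies $Dx'=Dx$. ∎

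### C.3 Combining the Two Stages

The case $a=0$ is trivial. After scaling, we may assume that $a=1$ and $\|x^*\|_\infty\le1-C\mu$. Set

$$
\tau=2000\mu<0.002,\qquad\gamma=400\tau<0.8,\qquad\rho=\sqrt{1-\tau}.
$$

Then $\gamma\ge160^2\mu$, and
$$\rho^2(1-\gamma)\ge1-802000\mu\ge1-C\mu\ge\|x^*\|_\infty^2 .$$
So Lemma 12 applies to $x^*/\rho$. Let $u,w$ be the vectors it provides, and put $x=\rho(u-w)$. Then $Dx=Dx^*$, and

$$
\big|1-|x_k|^2-\tau\big|=\rho^2\,\big|1-|u_k-w_k|^2\big|\le228\mu+(114\mu)^2\le\tau/2 .
$$

Moreover, (7) gives
$$s(x)\ge\rho\,(5\sqrt\tau-114\mu)\ge4\sqrt\tau .$$
Lemma 13 now yields a unimodular $x'$ with $Dx'=Dx^*$. ∎

## Appendix D. Proof of Proposition 5

The proof counts dimensions at a second-order critical point, as in the analysis of low-rank semidefinite programs [16].

Scale so that $a=1$, and let $x$ be a local minimizer. Put $z=D(x-x^*)$, $v=D^Hz$, and $t_k=\bar x_kv_k$. For real $\phi$, differentiate the squared residual along the curve $\theta\mapsto(x_ke^{\mathrm i\theta\phi_k})_k$. The first-order condition says that every $t_k$ is real. The second-order condition is

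$$
\sum_kt_k\phi_k^2\le\|D(\mathrm i\,x\circ\phi)\|_2^2 .
$$

Let $\Omega=\{k:t_k>0\}$. If $|\Omega|>2M$, some nonzero real $\phi$ supported on $\Omega$ makes the right-hand side vanish, which is impossible. Hence $|\Omega|\le2M\le\delta N$.

By (3), $\|v_\Omega\|_1\le\sqrt{\delta N}\,\eta\|z\|_2$. By (4) and Theorem 1, $\|v\|_1\ge\sqrt{\delta N}\,A\|z\|_2/\eta$. Therefore $\|v_\Omega\|_1\le(\eta^2/A)\|v\|_1$. Since $|t_k|=|v_k|$, we conclude that

$$
\|z\|_2^2=\sum_kt_k-\Re(v^Hx^*)\le2\|v_\Omega\|_1-\|v\|_1+\|x^*\|_\infty\|v\|_1\le0 .
$$

Thus $z=0$. ∎
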